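# Optimal Scaling Beyond Local Balance for Path Auxiliary Proposals in Discrete Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The path auxiliary sampler flips $R$ of $N$ binary sites per Metropolis-Hastings step, choosing them by weighted sampling without replacement. Sun, Dai and Schuurmans showed that, on product targets, locally balanced weights give an expected jump distance of order $N^{2/3}$ at an optimal acceptance rate of $0.574$. We determine how far this can be improved by changing the weights. A one-parameter tilt of the Barker weight function, which breaks local balance and needs no further evaluations of the target, gives order $N^{4/5}$ at an optimal acceptance rate of $0.704$. Our main result is that $4/5$ is the best possible exponent. When the marginals are spread out, no weights do better, even if they are chosen site by site with full knowledge of the target. Among weights of bounded ratio, the tilt is optimal including the constant. We also correct the limiting acceptance formula for locally balanced weights.

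## 1 Introduction

A Metropolis-Hastings (M-H) sampler is efficient when it can propose a distant state and still accept it. In discrete spaces, informed proposals pursue this goal by weighting each possible flip with a function $g$ of its probability ratio. Zanella (2020) showed that, for local moves, the asymptotically optimal choices are the locally balanced functions, those with $g(t)=tg(1/t)$. Grathwohl et al. (2021) computed such weights from gradients. The path auxiliary sampler of Sun et al. (2022a) uses them to flip $R$ sites in one step.

Sun, Dai and Schuurmans (2022b) studied the choice of $R$ on product targets of dimension $N$. They found that the optimal scale has order $N^{2/3}$ and is identified by an acceptance rate of $0.574$. Their analysis takes local balance as given. However, the case for local balance concerns local moves, and a move of $N^{2/3}$ sites is not local. This leaves open whether $N^{2/3}$ is a limit of the sampler or only of its weights.

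We answer this question for the same sampler, class of targets and measure of efficiency.

- No locally balanced weights exceed order $N^{2/3}$ (Theorem 3.12).
- Slightly unbalanced weights reach order $N^{4/5}$, with optimal acceptance rate $0.704$ (Theorem 3.1).
- On targets with spread-out marginals, no weights at all exceed order $N^{4/5}$ (Theorem 3.6).
- On every target in the class, our construction has the optimal constant among weights of bounded ratio (Theorem 3.7).

The last two statements both need their extra hypothesis. When all marginals coincide, extreme weights reach order $N$ (Proposition 3.8). In particular, Theorem 3.6 cannot be proved by expanding around local balance.

The obstruction comes from the order in which sites are drawn. A path is likely to be accepted only if it is hard to distinguish from its reversal. Sampling without replacement uses up heavy sites first, so the law of the $r$-th flip drifts with $r$. Suitable weights hide the constant and linear parts of this drift, but the quadratic part remains visible.

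## 2 Background

**Path Auxiliary Sampler.** Let each site $j$ have weights $w_j(0),w_j(1)>0$. From $x\in\{0,1\}^N$, the sampler draws $u=(u_1,\dots,u_R)$ sequentially without replacement, with probabilities proportional to $w_j(x_j)$. The path has probability

$$Q(x,u)=\prod_{r=1}^R\frac{w_{u_r}(x_{u_r})}{U+\sum_{i\ge r}w_{u_i}(x_{u_i})},\qquad U=\sum_{j\notin u}w_j(x_j).$$

Let $y$ be $x$ with these sites flipped, and let $\bar u$ be $u$ in reverse order. For a target $\pi$, the move is accepted with probability $1\wedge e^L$, where

$$e^L=\frac{\pi(y)Q(y,\bar u)}{\pi(x)Q(x,u)}.\tag{1}$$

This is the acceptance rule of Sun et al. (2022b). It satisfies detailed balance for all positive weights, because $\iota(x,u)=(y,\bar u)$ is an involution. Multiplying all weights by a common factor changes nothing.

**Locally Balanced Proposal.** For a product target, a weight function $g$ sets $w_j(b)=g(\pi_j(1-b)/\pi_j(b))$. If $g$ is locally balanced, then

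$$\pi_j(0)w_j(0)=\pi_j(1)w_j(1)\quad\text{for all }j.$$

We call any weights with this property locally balanced. The standard examples are $\sqrt t$ and the Barker function, which we normalize as $2t/(1+t)$.

## 3 Main Result

### 3.1 Problem Statement

Fix $\epsilon\in(0,\frac14)$. As in Sun et al. (2022b), $\mathcal P_\epsilon$ consists of the product measures $\pi=\prod_{j=1}^N\pi_j$ whose marginals $p_j=\pi_j(1)$ and $q_j=1-p_j$ satisfy

$$\epsilon<p_j\wedge q_j<\tfrac12-\epsilon .$$

All targets below belong to $\mathcal P_\epsilon$, and limits are taken along arbitrary sequences of targets with $N\to\infty$. With $x\sim\pi$, the acceptance rate and expected jump distance are

$$a=\mathbb E[1\wedge e^L],\qquad \rho=Ra.$$

We maximize $\rho$ over both $R$ and the $2N$ weights, which may depend on $N$, $R$ and $\pi$. Put $m(j,b)=1-2\pi_j(b)$, $m_j=|1-2p_j|$, and

$$W_0=\sum_j(1-m_j^2),\qquad V=\sum_jm_j^2(1-m_j^2).$$

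Both sums have order $N$. Applying the Poincaré inequality to each coordinate and summing shows that the relaxation time is at least $W_0/(2\rho)$. So an upper bound on $\rho$ is a lower bound on the relaxation time.

Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\epsilon$ and the constants in the hypotheses. If $R=N$, then $a\le\prod_j2\sqrt{p_jq_j}\le e^{-cN}$ and all our upper bounds hold. We therefore assume $R<N$.

### 3.2 Tilted Barker Proposal

For $0\le\tau\le1$, define

$$g_\tau(t)=1+d,\qquad\text{where}\quad d=\tanh\frac{\log t+\tau d}{2}.\tag{2}$$

The right side is a contraction in $d$ with factor at most $\tau/2$, so the solution is unique and easy to compute. The function $g_0$ is the Barker function. In general,

$$g_\tau(1/t)=1-d,\qquad \log\frac{t\,g_\tau(1/t)}{g_\tau(t)}=-\tau d.\tag{3}$$

Thus the two weights of a site still sum to $2$, while local balance fails by $O(\tau)$.

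### 3.3 Optimal Scaling for the Tilted Barker Proposal

For any weights, let $W=\sum_{j,b}\pi_j(b)w_j(b)$ be the mean total weight.

**Theorem 3.1.** *Let $\tau\asymp N^{-1/5}$. Use the weight function $g_\tau$ and the scale $R=\lfloor(\tau-\tau^2/3)W\rfloor$. Then*

$$a-2\Phi(-\sigma/2)\to0,\qquad \sigma^2=\frac{V\tau^5}{180},$$

*where $\Phi$ is the standard normal distribution function.*

**Corollary 3.2.** *The best choice of $\tau$ in Theorem 3.1 gives*

$$\rho=(c_*+o(1))\,W_0V^{-1/5}\asymp N^{4/5},\qquad c_*=\max_{\sigma>0}\,(180\sigma^2)^{1/5}\,2\Phi(-\sigma/2)\approx1.78 .$$

*The corresponding limiting acceptance rate is $0.704$, to three decimals, for every sequence of targets.*

*Proof.* Since $W=W_0(1+O(\tau))$, we have $R=(1+o(1))W_0V^{-1/5}(180\sigma^2)^{1/5}$. The function being maximized is strictly log-concave. Its unique maximizer is $\sigma\approx0.759$, where $2\Phi(-\sigma/2)\approx0.704$. ∎

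### 3.4 Proof of Theorem 3.1

We first describe the path in a way that is valid for all weights. Given $x$, attach to each site an independent exponential clock $E_j$ with rate $w_j(x_j)$. The first $R$ clocks to ring, in order, have the law of $u$. The pairs $(x_j,E_j)$ are independent, and the expected number of rings by time $s$ is

$$M(s)=\sum_{j,b}\pi_j(b)\big(1-e^{-w_j(b)s}\big).$$

Set $\Theta_j=M(E_j)/R$, and let $s(\theta)=M^{-1}(R\theta)$ for $\theta\in[0,1]$. The function $s$ is increasing and convex. The density of $\{x_j=b,\ \Theta_j\in d\theta\}$ is

$$\mu_{jb}(\theta)=\pi_j(b)w_j(b)e^{-w_j(b)s(\theta)}s'(\theta),\qquad \sum_{j,b}\mu_{jb}(\theta)=R.\tag{4}$$

With $\theta_r=r/(R+1)$, define

$$F(f)=\sum_{r=1}^Rf(u_r,x_{u_r},\theta_r),\qquad \mu(f)=\sum_{j,b}\int_0^1f(j,b,\theta)\mu_{jb}(\theta)\,d\theta .$$

We call $f$ a *test function* if $|f|\le1$ and $f$ is $1$-Lipschitz in $\theta$.

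Now suppose that the weights lie in $[c,C]$ and $R=o(N)$. We regard $w=w_j(b)$ and $w'=w_j(1-b)$ as functions of $(j,b)$, and write

$$T=\frac RW,\qquad \nu(j,b)=\frac{\pi_j(b)w_j(b)}W,\qquad \bar w=\mathbb E_\nu w,\qquad \xi=w-\bar w .$$

The probability measure $\nu_\theta(j,b)=\mu_{jb}(\theta)/R$ is proportional to $\nu e^{-\xi s(\theta)}$. From $s'=T/\mathbb E_\nu e^{-ws}$ we get $s(\theta)=T\theta+\bar wT^2\theta^2/2+O(T^3)$. Therefore

$$\frac{\nu_\theta}{\nu}=1-T\theta\xi+\frac{T^2\theta^2}{2}\big(\xi^2-\mathbb E_\nu\xi^2-\bar w\xi\big)+O(T^3).\tag{5}$$

We use three lemmas. All lemmas are proved in Appendix A.

**Lemma 3.3.** *Let the weights lie in $[c,C]$, with $R\to\infty$ and $R=o(N)$. Let $f=f_N$ be test functions with $\int_0^1\operatorname{Var}_\nu f(\cdot,\cdot,\theta)\,d\theta\to v$. Then $(F(f)-\mu(f))/\sqrt R$ converges in law to $\mathcal N(0,v)$.*

**Lemma 3.4.** *Let the weights lie in $[c,C]$, let $cN^{2/3}\le R\le CN^{4/5}$, and suppose that $\mathbb E_\nu w$ and $\mathbb E_\nu w'$ are both $1+O(T)$. Then $L=F(\ell)+\chi_N+o_P(1)$, where $\chi_N$ is deterministic and bounded, and*

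$$\ell(j,b,\theta)=\log\frac{\pi_j(1-b)w'}{\pi_j(b)w}+(w-1)H(\theta)-(w'-1)H(1-\theta),\qquad H(\theta)=T\theta+\frac{T^2\theta^2}2 .$$

**Lemma 3.5.** *If $L$ converges in law to a normal variable with variance $\sigma^2>0$, then $a\to2\Phi(-\sigma/2)$.*

For the tilted weights, $w=1+d$ and $w'=1-d$, where $d=m+O(\tau)$. By (3), $\nu(j,1)/\nu(j,0)=1+O(\tau)$. Since $d$ changes sign with $b$, this gives $\mathbb E_\nu d=O(\tau)$, so Lemma 3.4 applies.

Let $B(\theta)=\theta^2-\theta+\frac16$. This polynomial is symmetric about $\frac12$, and

$$\int_0^1B=\int_0^1\theta B=0,\qquad\int_0^1\theta^2B=\int_0^1B^2=\frac1{180}.\tag{6}$$

Our choice of $R$ gives $T+T^2/3-\tau=O(T^3)$. Hence, by (3),

$$\ell=d\,\big[H(\theta)+H(1-\theta)-\tau\big]=T^2d\,\big[B(\theta)+O(T)\big],$$

where the $O(T)$ term does not depend on $(j,b,\theta)$.

By (5), $\mathbb E_{\nu_\theta}d$ is $O(T)$ and is affine in $\theta$ up to $O(T^2)$. So (6) gives $\mu(\ell)=O(RT^4)=O(1)$. Apply Lemma 3.3 to a constant multiple of $\ell/T^2$. Every subsequence then has a further subsequence along which $L$ converges to a normal law, whose variance is the limit of

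$$\frac{RT^4\operatorname{Var}_\nu d}{180}=\frac{V\tau^5}{180}+o(1).$$

Lemma 3.5 completes the proof. ∎

### 3.5 Lower Bounds for Arbitrary Weights

Call a target *$K$-spread* if no interval of length $N^{-1/2}$ contains more than $K\sqrt N$ of the numbers $p_j\wedge q_j$. Evenly spaced marginals are $K$-spread for a fixed $K$. So are independent draws from a bounded density, with probability tending to one.

**Theorem 3.6.** *Let $\pi\in\mathcal P_\epsilon$ be $K$-spread. For all positive weights and all $R$,*

$$a\le C\,\frac{N^4}{R^5}.$$

*Consequently $\rho\le CN^{4/5}$, and the relaxation time is at least $cN^{1/5}$.*

Together with Corollary 3.2, this gives

$$\inf_{\pi\in\mathcal P_\epsilon}\ \sup_{w,R}\ \rho\ \asymp\ N^{4/5}.$$

Drawing $(w,R)$ at random, independently of the state, cannot help, because $\rho$ is linear under mixtures.

Call the weights *$K$-regular* if the largest is at most $K$ times the smallest. This covers every fixed positive continuous $g$, as well as the families $g_\tau$ and $t^\alpha$ with $\tau,\alpha\in[0,1]$.

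**Theorem 3.7.** *For any targets in $\mathcal P_\epsilon$, any $K$-regular weights and any $R$,*

$$\rho\le(c_*+o(1))\,W_0V^{-1/5}.$$

*If this bound is attained asymptotically, then $a$ tends to the rate $0.704$ of Corollary 3.2. In that case, after a common rescaling, the weights are within $O(N^{-1/5})$ of the Barker weights on average over the sites.*

The hypotheses of spread and regularity cannot both be dropped.

**Proposition 3.8.** *Let $p_j=p<\frac12$ for all $j$, and let $R=\lfloor2pN\rfloor$. There are exponents $\alpha_N$ such that $g(t)=t^{\alpha_N}$ gives $a\to1$.*

*Proof.* Fix $N$ and let $\alpha\to\infty$. Suppose that $x$ has $k\le R$ ones. In the limit, the path lists these in uniform order and then lists $R-k$ uniformly chosen zeros. Thus

$$Q(x,u)=\frac{(N-R)!}{k!\,(N-k)!}.$$

The reversed path has the same form for $y$, which has $R-k$ ones. Hence $e^L=\mathrm{Bin}(R-k)/\mathrm{Bin}(k)$, where $\mathrm{Bin}$ is the binomial mass function with parameters $(N,p)$.

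As $N\to\infty$, we have $k=pN+O_P(\sqrt N)$, and this ratio tends to $1$ in probability by the de Moivre–Laplace local limit theorem. It remains to choose each $\alpha_N$ large enough. ∎

This is not a useful sampler, since in the limit the number of ones takes only two values along the chain.

### 3.6 Proof of Theorem 3.6

Call a test function *odd* if $f(j,1-b,1-\theta)=-f(j,b,\theta)$. Then $F(f)$ changes sign under $\iota$, so it can be used to distinguish a path from its reversal. Let $D$ be the supremum of $\mu(f)$ over odd test functions. The sites can be optimized separately, so

$$D=\sum_jD_j,\qquad D_j=\sup_{|\varphi|\le1,\ \mathrm{Lip}(\varphi)\le1}\int_0^1\varphi(\theta)\big[\mu_{j1}(\theta)-\mu_{j0}(1-\theta)\big]d\theta .$$

**Lemma 3.9.** *For all weights and every odd test function $f$, we have $a\le2\,\mathbb P(F(f)\le0)$. Moreover, $a\le32R/D^2$.*

Relabel the two states of each site so that $p_j<\frac12$, and rescale the weights so that $s(1)=1$. Write $\alpha_j=w_j(1)$ and $\beta_j=w_j(0)$. Define the *mass* of site $j$ by

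$$n_j=p_j(1-e^{-\alpha_j})+q_j(1-e^{-\beta_j})\le1,\qquad\sum_jn_j=R.$$

Taking $\varphi=\pm1$ gives

$$D_j\ge\big|p_j(1-e^{-\alpha_j})-q_j(1-e^{-\beta_j})\big|.\tag{7}$$

Call $j$ *good* if $D_j\le\epsilon n_j$. For a good site, (7) shows that $q_j(1-e^{-\beta_j})$ lies in $[n_j/4,n_j]$ and is at most $p_j+\epsilon$. Since $q_j-p_j>2\epsilon$, we obtain

$$q_je^{-\beta_j}\ge\epsilon,\qquad\beta_j\asymp n_j.\tag{8}$$

There is no corresponding upper bound on $\alpha_j$. The main step is that two sites with different marginals cannot both be nearly reversible under the same time change $s$.

**Lemma 3.10.** *Suppose that the good sites have total mass at least $R/2$. If $i,j$ are good and $n_i,n_j\in(\eta/2,\eta]$ with $\eta\le1$, then*

$$D_i+D_j\ge c\,\eta^3\,|p_i-p_j|.$$

To prove the theorem, we may assume that $N$ is large and $R\ge N^{4/5}$. By Lemma 3.9, it suffices to show that $D\ge cR^3/N^2$. If the good sites have mass less than $R/2$, then $D\ge\epsilon R/2$ and we are done.

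Otherwise, divide the good sites into classes according to $n_j\in(\eta/2,\eta]$, for $\eta=1,\frac12,\frac14,\dots$ The classes with $\eta\le R/(4N)$ have total mass at most $R/4$. Over the other classes, $\sum_\eta\sqrt{R/(N\eta)}<7$. So one class has mass at least $\frac R{28}\sqrt{R/(N\eta)}$. Its cardinality $n$ satisfies

$$n^2\eta^3\ge cR^3/N,\qquad\text{and in particular}\quad n\ge cN^{7/10}.$$

Sort this class by $p_j$. For $k\le\lfloor n/2\rfloor$, pair its $k$-th member with its $(k+\lfloor n/2\rfloor)$-th member. The closed interval between the marginals of a pair $\{i,j\}$ contains at least $n/2$ marginals. The spread condition gives

$$K\big(N|p_i-p_j|+\sqrt N\big)\ge n/2,$$

so $|p_i-p_j|\ge cn/N$. Summing Lemma 3.10 over these disjoint pairs yields

$$D\ge c\,n\cdot\eta^3\cdot\frac nN\ge c\,\frac{R^3}{N^2}.$$

Finally, $\rho\le R\wedge(CN^4/R^4)\le CN^{4/5}$. ∎

### 3.7 Proof of Theorem 3.7

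We first exclude scales of order $N$.

**Lemma 3.11.** *For $K$-regular weights, $D=o(R)$ implies $R=o(N)$.*

It suffices to consider subsequences along which $\rho\ge cN^{4/5}$. Then $R\ge cN^{4/5}$, and Lemma 3.9 gives $D\le CRN^{-2/5}$. Hence $R=o(N)$. Rescale the weights so that $\bar w=1$. They then lie in $[c,C]$, expansion (5) applies, and $D=O(RT^2)$. We use three odd test functions, of degrees $0$, $1$ and $2$ in $\theta$.

*Degree 0.* Take $f=\operatorname{sign}(\nu(j,b)-\nu(j,1-b))$. From (5) and $\mu(f)\le D$,

$$\sum_j|\nu(j,1)-\nu(j,0)|=O(T).$$

*Degree 1.* Let $e_j=\sum_b\nu(j,b)\xi(j,b)$, and take $f=(\frac12-\theta)\operatorname{sign}e_j$. Then

$$\mu(f)=\frac{RT}{12}\sum_j|e_j|+O(RT^2),$$

so $\sum_j|e_j|=O(T)$.

Since $\nu(j,b)\asymp1/N$, these two bounds show that $|p_jw_j(1)-q_jw_j(0)|$ and $|w_j(0)+w_j(1)-2|$ are both $O(T)$ on average over $j$. Solving the two linear equations gives

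$$\frac1N\sum_{j,b}\big|w_j(b)-2\pi_j(1-b)\big|=O(T).\tag{9}$$

In particular, $W=W_0(1+O(T))$, $\mathbb E_\nu|\xi-m|=O(T)$ and $\mathbb E_\nu m^2=V/W_0+O(T)$. The odd moments $\mathbb E_\nu m$ and $\mathbb E_\nu m^3$ are $O(T)$.

*Degree 2.* Take $f=-m(j,b)B(\theta)$. By (5), (6) and these estimates,

$$\mu(f)=\frac{RT^2}{360}\Big(\frac V{W_0}+O(T)\Big),\qquad\int_0^1\operatorname{Var}_\nu f\,d\theta=\frac V{180W_0}+O(T).$$

Thus $D\ge cRT^2$, and Lemma 3.9 gives $\rho\le CT^{-4}$. It follows that $T\asymp N^{-1/5}$.

Set $\sigma^2=VT^5/180$. Lemmas 3.3 and 3.9 give

$$a\le2\,\mathbb P(F(f)\le0)=2\Phi(-\sigma/2)+o(1).$$

Multiplying by $R=(1+o(1))W_0V^{-1/5}(180\sigma^2)^{1/5}$ proves the bound. Asymptotic equality forces $\sigma$ to tend to the unique maximizer in Corollary 3.2, and $a$ to the corresponding rate. The claim about the weights is (9). ∎

### 3.8 Optimal Scaling for Locally Balanced Proposals

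The same lemmas determine what local balance allows.

**Theorem 3.12.** *(i) For all locally balanced weights and all $R$, we have $a\le CN^2/R^3$, and hence $\rho\le CN^{2/3}$.*

*(ii) Let $g$ be a positive, continuous, locally balanced function, and let $R=\lfloor lN^{2/3}\rfloor$ with $l>0$ fixed. Then $a-2\Phi(-\frac12\lambda l^{3/2})\to0$, where*

$$\lambda^2=\frac{\mathbb E_\nu(w-w')^2+\frac13\operatorname{Var}_\nu(w+w')}{4(W/N)^2}.\tag{10}$$

*Proof.* (i) In the notation of Section 3.6, local balance reads $p_j\alpha_j=q_j\beta_j$. So $n_j\le1\wedge2\beta_j$, and (7) gives

$$D_j\ge q_j\int_0^{\beta_j}\big(e^{-z}-e^{-zq_j/p_j}\big)dz\ge c(1\wedge\beta_j)^2\ge cn_j^2.$$

Hence $D\ge cR^2/N$. Apply Lemma 3.9.

(ii) Rescale so that $\bar w=1$. Since $\nu(j,0)=\nu(j,1)$, we also have $\mathbb E_\nu w'=1$. Lemma 3.4 applies, with

$$\frac\ell T=\frac{w-w'}2+\Big(\frac{w+w'}2-1\Big)(2\theta-1)+O(T).$$

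The two main terms are centered and uncorrelated under $\nu$. By (5), $\mu(\ell)=O(RT^2)=O(1)$. Since $\int_0^1(2\theta-1)^2d\theta=\frac13$, Lemmas 3.3 and 3.5 give (10), arguing along subsequences as before. ∎

Theorem 3.1 of Sun et al. (2022b) states (10) without the variance term. Its proof replaces a conditional mean given $u$ by its expectation, although that conditional mean can have fluctuations of order one. The missing term is zero for the Barker function. It does not vanish for $g(t)=\sqrt t$ when, for example, $p_jq_j$ takes two fixed values, each on half of the sites. Their exponent $2/3$ and acceptance rate $0.574$ are unaffected.

## 4 Related Work

The closest work is Sun et al. (2022b), whose setting we adopt. The strategy of expanding $L$ and applying a martingale central limit theorem is also theirs. The idea of leaving the locally balanced class as the scale grows is due to Sun et al. (2023a), whose any-scale balanced samplers adjust the weight function adaptively. We are not aware of an earlier result that improves the exponent $2/3$ for the sampler (1), or that bounds its efficiency over all weights.

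Another line of work uses proposals that factorize over sites (Zhang et al., 2022; Sun et al., 2023b; Gissler et al., 2026). These do not record an order of flips, and our lower bounds do not apply to them. Indeed, the proposal of Sun et al. (2023b) is always accepted on a binary product target.

In continuous spaces, $0.574$ is the optimal acceptance rate of the Langevin algorithm (Roberts and Rosenthal, 1998). Vogrinc et al. (2022) optimize over locally balanced designs in that setting. Durmus et al. (2017) cancel the leading error of the Langevin proposal using higher derivatives of the target, and obtain step size $N^{-1/5}$ and rate $0.704$. Theorem 3.1 follows the same principle of cancellation, and has the same rate because its variance is also a fifth power of the scale.

The clock representation of sampling without replacement is classical (see Rosén, 1997). The statistic $F(f)$ is a form of linear rank statistic, and the moment bound behind Lemma 3.9 is in the spirit of Hájek (1968). The symmetry used in Lemma 3.5 is standard (see Vogrinc and Kendall, 2021).

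## 5 Discussion

For the path auxiliary sampler on product targets, local balance costs a factor of order $N^{2/15}$ in worst-case jump distance. A change of order $N^{-1/5}$ in the Barker weights recovers this factor, and no further change of the weights improves the worst-case exponent.

The results are theoretical, and they concern a stationary chain on a product target. The lower bounds cover all weights that depend on the site and its current value, which includes every weight function $g$. They do not cover weights that also depend on other coordinates or on the position along the path. We have not analyzed the tilt on targets with interactions. We also leave open the exact constant for unrestricted weights on spread targets, where it may pay to leave some sites almost frozen.

## A Complete Proofs

Let $Z(\theta)=\#\{j:\Theta_j\le\theta\}$. For $\theta\in[0,1]$, this is a sum of independent indicators with mean $R\theta$, so

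$$\|Z(\theta)-R\theta\|_2\le\sqrt R.\tag{11}$$

We write $O_2(z)$ for a random variable whose $L^2$ norm is $O(z)$.

### A.1 Proof of Lemma 3.3

Let $h(j,b)$ be bounded. The sets $\{j:j\notin u_{1:r-1}\}$ and $\{j:\Theta_j>\theta_r\}$ are nested. By (11), they differ in $|Z(\theta_r)-r+1|=O_2(\sqrt R)$ elements. The sum of $h(j,x_j)$ over the second set is a sum of $N$ independent bounded variables. Therefore, uniformly in $r$,

$$\sum_{j\notin u_{1:r-1}}h(j,x_j)=\sum_{j,b}\pi_j(b)h(j,b)e^{-w_j(b)s(\theta_r)}+O_2(\sqrt N).$$

Apply this to $wh$ and to $w$, and divide. Both the random and the deterministic denominator are at least $c(N-R)$. Hence

$$\mathbb E\big[h(u_r,x_{u_r})\mid x,u_{1:r-1}\big]=\mathbb E_{\nu_{\theta_r}}h+O_2(N^{-1/2}).\tag{12}$$

The map $\theta\mapsto\mathbb E_{\nu_\theta}f(\cdot,\cdot,\theta)$ has a bounded Lipschitz constant. So the conditional means of the terms of $F(f)$ sum to

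$$\mu(f)+O(1)+O_2(R/\sqrt N)=\mu(f)+o_P(\sqrt R).$$

Now apply (12) to both $f$ and $f^2$, and use $\nu_\theta/\nu=1+O(T)$. The conditional variances sum to $R(v+o_P(1))$.

A martingale array whose increments tend uniformly to zero, and whose summed conditional variances tend in probability to a constant $v$, converges in law to $\mathcal N(0,v)$ (Hall and Heyde, 1980, Corollary 3.1). After division by $\sqrt R$, our increments are at most $2/\sqrt R$, so this applies. ∎

### A.2 Proof of Lemma 3.4

Let $w_{(i)}$ and $w'_{(i)}$ be the values of $w$ and $w'$ at $(u_i,x_{u_i})$. Put

$$X_r=\sum_{i\ge r}(w_{(i)}-1),\qquad Y_r=\sum_{i\le r}(w'_{(i)}-1).$$

In (1), the ratio $\pi(y)/\pi(x)$ and the numerators of $Q$ produce the first term of $\ell$. Since $\prod_r(U+R+1-r)=\prod_r(U+r)$, the denominators contribute

$$\sum_{r=1}^R\log\Big(1+\frac{X_r}{U+R+1-r}\Big)-\sum_{r=1}^R\log\Big(1+\frac{Y_r}{U+r}\Big).\tag{13}$$

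By (12) and the orthogonality of martingale increments, $X_r=\bar X_r+O_2(\sqrt R)$, where

$$\bar X_r=\sum_{i\ge r}\mathbb E_{\nu_{\theta_i}}(w-1)=O(RT)$$

is deterministic. As $R\ge cN^{2/3}$, we have $\sqrt R=O(RT)$, and so $\|X_r\|_2=O(RT)$. The same statements hold for $Y_r$. On every outcome, $|X_r|,|Y_r|\le CR$ and $U\asymp N$.

We first make the denominators deterministic. We have

$$U=\sum_jw_j(x_j)-R-X_1=\bar U+O_2(\sqrt N),\qquad\bar U=W-R-\bar X_1 .$$

Replacing $U$ by $\bar U$ changes (13) by at most $C\sum_r(|X_r|+|Y_r|)\,|U-\bar U|/N^2$. This has expectation $O(T^3\sqrt N)=O(N^{-1/10})$.

Next we linearize. Define

$$\psi_r(X)=\log\Big(1+\frac X{\bar U+R+1-r}\Big)-\frac XW\Big(1+\frac rW\Big).$$

Then $\psi_r(0)=0$, and for $|X|\le CR$,

$$\psi_r'(X)=\frac1{W-r+1-\bar X_1+X}-\frac1W\Big(1+\frac rW\Big)=O\Big(\frac{RT+|X|}{N^2}\Big).$$

Consequently $\sum_r\psi_r(\bar X_r)=O(RT^4)=O(1)$, and this sum is deterministic. Also,

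$$\sum_r\mathbb E\big|\psi_r(X_r)-\psi_r(\bar X_r)\big|=O(T^3\sqrt R)=o(1).$$

The second sum in (13) is treated in the same way. Up to a bounded deterministic term and $o_P(1)$, expression (13) therefore equals

$$\sum_r\frac{X_r}W\Big(1+\frac rW\Big)-\sum_r\frac{Y_r}W\Big(1+\frac{R-r}W\Big).$$

Here the coefficient of $w_{(i)}-1$ is $H(\theta_i)+O(1/N)$, and that of $w'_{(i)}-1$ is $-H(1-\theta_i)+O(1/N)$. These last errors sum to $O(R/N)=o(1)$. ∎

### A.3 Proof of Lemma 3.5

Let $P(x,u)=\pi(x)Q(x,u)$. Then $e^L=(P\circ\iota)/P$ and $L\circ\iota=-L$. It follows that

$$\mathbb E[e^L\varphi(L)]=\mathbb E[\varphi(-L)]$$

for every continuous $\varphi$ of compact support. This identity passes to the normal limit $L_\infty$. Letting $\varphi\uparrow1$ gives $\mathbb Ee^{L_\infty}=1$, so $L_\infty$ has mean $-\sigma^2/2$. The same identity gives

$$\mathbb E[1\wedge e^{L_\infty}]=2\,\mathbb P(L_\infty>0)=2\Phi(-\sigma/2).$$

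Since $z\mapsto1\wedge e^z$ is bounded and continuous, $a$ converges to this value. ∎

### A.4 Proof of Lemma 3.9

Write $F=F(f)$, and let $P$ be as in A.3. Since $F\circ\iota=-F$,

$$a=\sum P\wedge(P\circ\iota)\le\sum_{F\le0}P+\sum_{F>0}P\circ\iota\le2\,\mathbb P(F\le0).$$

Let $F^\circ=\sum_{j:\Theta_j\le1}f(j,x_j,\Theta_j)$. This is a sum of $N$ independent variables, with mean $\mu(f)$ and variance at most $R$. Since $f$ is a test function,

$$|F-F^\circ|\le|Z(1)-R|+\sum_{r=1}^R\big|(\Theta_{u_r}\wedge1)-\theta_r\big|.$$

Both sequences in the last sum are nondecreasing. The sum therefore equals the $L^1$ distance between their counting functions, which is

$$\int_0^1\big|(Z(\theta)\wedge R)-\lfloor(R+1)\theta\rfloor\big|\,d\theta\le1+\int_0^1|Z(\theta)-R\theta|\,d\theta .$$

By (11), $\|F-\mu(f)\|_2\le3\sqrt R+1\le4\sqrt R$. If $\mu(f)>0$, Chebyshev's inequality gives $a\le32R/\mu(f)^2$. Optimize over $f$. ∎

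### A.5 Proof of Lemma 3.10

Put $\delta=D_i+D_j$. We may assume that $\delta/\eta^3$ is smaller than a suitable constant, since otherwise the claim is immediate.

*The time change is regular near the end of the path.* By (8),

$$M'(1)\ge\sum_{k\text{ good}}q_k\beta_ke^{-\beta_k}\ge cR,$$

so $s'(1)=R/M'(1)\le C$. The function $z(\theta)=1-s(1-\theta)$ is concave, with $z(0)=0$, $z(1)=1$ and $z'\le C$. Concavity also gives $z'(\theta)\ge1-z(\theta)$. Hence $\frac12\le z'\le C$ on an interval $[0,\theta_*]$ of constant length.

*Each of the two sites determines the time change near the start.* Let $\kappa_j=q_je^{-\beta_j}/p_j$, so that $\kappa_j\asymp1$ by (8). Decrease the constant $\theta_*$ until $\kappa_j(e^{\beta_jz(\theta_*)}-1)\le\frac12$ for every good site. On $[0,z(\theta_*)]$, define

$$h_j(z)=-\log\big(1-\kappa_j(e^{\beta_jz}-1)\big).$$

Then $h_j(0)=0$, $e^{-h_j}\ge\frac12$, $h_j'\asymp\eta$, and

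$$\frac1{h_j'(z)}=\frac{\Gamma_je^{-\beta_jz}-1}{\beta_j},\qquad\Gamma_j=1+\frac{p_j}{q_j}e^{\beta_j}\asymp1.\tag{14}$$

Let $\Delta_j(\theta)=\int_0^\theta[\mu_{j1}(\vartheta)-\mu_{j0}(1-\vartheta)]\,d\vartheta$. Taking $\varphi(\theta)=\int_\theta^1\operatorname{sign}\Delta_j$ in the definition of $D_j$ and integrating by parts gives $\int_0^1|\Delta_j|\le D_j$. For $\theta\le\theta_*$, integrating (4) gives

$$\Delta_j(\theta)=p_j\big(e^{-h_j(z(\theta))}-e^{-\alpha_js(\theta)}\big).$$

The same statements hold for site $i$.

Divide $[0,\theta_*]$ into sixteen equal intervals. In each even-numbered interval, choose a point where $|\Delta_i|+|\Delta_j|\le C\delta$. The images $z_1<\dots<z_8$ of these points are separated from each other and from $0$ by a constant. At each of them,

$$\alpha_is(\theta)=h_i(z)+O(\delta),\qquad\alpha_js(\theta)=h_j(z)+O(\delta),\qquad h_i(z),h_j(z)\asymp\eta .$$

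It follows that $\gamma=\alpha_i/\alpha_j\asymp1$, and that $h_i-\gamma h_j=O(\delta)$ at all eight points. The unknown function $s$ has now been eliminated.

*The shape of $h_j$ determines $p_j$.* Apply the mean value theorem on $[z_1,z_2],[z_3,z_4],[z_5,z_6],[z_7,z_8]$. This gives four points, separated by a constant, where $h_i'-\gamma h_j'=O(\delta)$. At these points,

$$G:=\frac\gamma{h_i'}-\frac1{h_j'}=O(\delta/\eta^2).\tag{15}$$

A second application gives two points, separated by a constant, where

$$G'(z)=\Gamma_je^{-\beta_jz}-\gamma\Gamma_ie^{-\beta_iz}=O(\delta/\eta^2).$$

Both terms in this difference have order one. So the affine function $\log(\gamma\Gamma_i/\Gamma_j)-(\beta_i-\beta_j)z$ is $O(\delta/\eta^2)$ at two separated points. Therefore

$$|\beta_i-\beta_j|+|\gamma\Gamma_i-\Gamma_j|=O(\delta/\eta^2),\qquad\frac{\beta_i}{\beta_j}=1+O(\delta/\eta^3).$$

Substituting these estimates into (14) gives

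$$\beta_iG(z)=\gamma\Gamma_ie^{-\beta_iz}-\gamma-\frac{\beta_i}{\beta_j}\big(\Gamma_je^{-\beta_jz}-1\big)=1-\gamma+O(\delta/\eta^3).$$

Comparison with (15) yields $\gamma=1+O(\delta/\eta^3)$, and hence $\Gamma_i-\Gamma_j=O(\delta/\eta^3)$. Since $p_j/q_j=(\Gamma_j-1)e^{-\beta_j}$, we conclude that $|p_i-p_j|\le C\delta/\eta^3$. ∎

### A.6 Proof of Lemma 3.11

Suppose that $R\ge cN$ along a subsequence, and use the normalization of Section 3.6. Since $n_j\le1$ and $\sum_jn_j=R$, a positive fraction of the sites have mass bounded below. As $D=o(N)$, we can choose one of them, $j=j(N)$, with $D_j\to0$.

This site is eventually good, so $\beta_j\asymp1$ by (8). Regularity then makes every weight of order one. Thus $M'\asymp N$, $-M''\asymp N$ and $M'''=O(N)$ on $[0,1]$. It follows that $s$ is bounded in $C^3[0,1]$, with $s'\ge c$ and $s''\ge c$.

Pass to a subsequence along which $s$ converges in $C^2$ and $(p_j,q_j,\alpha_j,\beta_j)\to(p,q,\alpha,\beta)$. Since $D_j\to0$, the limit satisfies

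$$p\alpha\,e^{-\alpha s(\theta)}s'(\theta)=q\beta\,e^{-\beta s(1-\theta)}s'(1-\theta)\qquad\text{for all }\theta\in[0,1].$$

Multiplying this identity by its version at $1-\theta$ gives

$$(\alpha-\beta)\big(s(\theta)+s(1-\theta)\big)=2\log\frac{p\alpha}{q\beta}.$$

The function $s(\theta)+s(1-\theta)$ is strictly convex, so it is not constant. Hence $\alpha=\beta$, and then $p=q$. This contradicts $\pi\in\mathcal P_\epsilon$. ∎
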